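# Volume-Weighted Matrix Completion: No Spurious Local Minima from $k+1$ Entries per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times m$ matrix of rank $k$, with or without side information, from $l$ random entries in each row. We eliminate one factor by least squares, weight each residual by a determinant, and add an incoherence penalty. The resulting objective is strict saddle, and the true row space is its only local minimum, as soon as $l\ge k+1$ and $nl\gtrsim m\log m$. For bounded rank, incoherence and condition number, both conditions are optimal. The implied constant is exponential in $k$, which we show is unavoidable in the worst case. For random row spaces, a modified objective makes it polynomial. We also show that the unweighted objective can have spurious local minima for every $l\ge2$.

## 1. Introduction

Low-rank matrix completion is usually solved by local search on a non-convex objective. This raises the question of how many observations are needed before such an objective has no spurious local minima. A row with at most $k$ known entries typically fits every $k$-dimensional subspace, so $k+1$ entries per row is the least one can hope for.

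Bertsimas and Li (2020) eliminate one factor by least squares and sample $l$ entries in each row. Their Theorem 3 states that the reduced objective is strict saddle and has no spurious local minima when $l>Ck$, for a large constant $C$. The statement excludes side information and restricts the search to matrices whose $l\times k$ submatrices are uniformly nonsingular.

In this paper, we obtain these properties at the exact threshold $l=k+1$, on the whole search space and with side information, for a reweighted objective. Some change is needed, because their statement fails for the original objective (Proposition 2). We first review the related work.

### Literature

#### General Matrix Completion

Ge, Lee and Ma (2016) and Ge, Jin and Zheng (2017) proved that factored least squares with a row-norm penalty has no spurious local minima. Chen and Li (2019) reduced the requirement to order $k^2\log n$ entries per row for well-conditioned incoherent positive semidefinite matrices. Particular algorithms now reach or approach order $k\log(n+m)$ entries per row (Cai, Lu and You, 2026; Hariri, 2026; Yan et al., 2026). These results assume uniform sampling, where the logarithm is necessary. They do not cover a bounded number of entries per row.

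For that regime, Cao, Liang and Valiant (2023) estimate the row space from two entries per row. The closest landscape result is that of Zhang et al. (2026). For a moment-based objective, all local minima have error at most $\epsilon$ once $n\gtrsim k^5\epsilon^{-2}m\log m$. Neither result gives exact recovery at finite $n$. Pimentel-Alarcón, Boston and Nowak (2016) show that suitable patterns of $k+1$ entries per row determine a generic matrix, but do not study the landscape.

Several of our ingredients are known. Dai, Kerman and Milenkovic (2012) identified the singularities of the reduced objective as an obstacle to local search. Determinantal weights and their Cauchy–Binet identities come from volume sampling (Deshpande et al., 2006; Dereziński and Warmuth, 2018). Row penalties go back to Keshavan, Montanari and Oh (2010). Combining first and second derivatives to give the penalty a favorable sign is an idea of Ge, Jin and Zheng (2017).

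#### Inductive Matrix Completion

Xu, Jin and Zhou (2013) showed that known features reduce the number of samples needed. Chen, Li and Ma (2022) extended the landscape analysis to such subspace constraints under uniform sampling. In our result, $p$ incoherent features replace $m\log m$ by $p\log m$, still with $k+1$ entries per row.

### Contributions and Structure

1. We give an objective that is strict saddle and has no spurious local minima for every $l\ge k+1$ (Theorem 1). For bounded rank, incoherence and condition number, it needs only $(k+1)n+O(m\log m)$ entries in total.
2. We show that the penalty can be dropped when there are many rows (Theorem 2). We also obtain polynomial dependence on $k$ for random row spaces (Theorem 3).
3. We give a counterexample for the unweighted objective and lower bounds for all estimators (Propositions 2 and 3).

Section 2 introduces the objective, Section 3 states the guarantees, Section 4 proves the negative results, and Section 5 concludes. The remaining proofs are in the appendices. Throughout, $C$ is an absolute constant that may change from line to line, and $\eta\in(0,1)$.

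## 2. Reformulation of Matrix Completion

Let $A\in\mathbb R^{n\times m}$ have rank $k$ and rows $a_1,\dots,a_n\in\mathbb R^m$. Row $i$ is observed on $\Omega_i$, where the $\Omega_i$ are independent uniform $l$-subsets of $[m]$. The side information is a matrix $B\in\mathbb R^{m\times p}$, $p>k$, with orthonormal columns, whose range $\mathcal B$ contains every $a_i$. Without side information, $B=I_m$.

Let $\mathcal G$ be the Grassmann manifold of $k$-dimensional subspaces of $\mathcal B$, with its usual metric. We represent a subspace by an orthonormal basis $V\in\mathbb R^{m\times k}$, and subscripts on a matrix select rows. Let $T$ represent the row space of $A$, and set
$$\delta(V)=\|(I-TT^\top)V\|_F,\qquad \tau_j(V)=\|V_j\|^2,\qquad \Sigma=A^\top A/n.$$

The objective in Theorem 3 of Bertsimas and Li is
$$c(V)=\frac1{nm}\sum_{i=1}^n\min_u\|a_{i,\Omega_i}-V_{\Omega_i}u\|^2 .$$
We replace it by
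$$f(V)=\frac1{n\pi_l}\sum_{i=1}^n\det(V_{\Omega_i}^\top V_{\Omega_i})\,\min_u\|a_{i,\Omega_i}-V_{\Omega_i}u\|^2,\qquad \pi_l=\binom l{k+1}\Big/\binom m{k+1}.$$
Both take $O(nlk^2)$ operations to evaluate.

For a $(k+1)$-set $J\subseteq[m]$, let
$$\varphi_{i,J}(V)=\binom m{k+1}^{1/2}\det[V,a_i]_J .$$
Write $\mathbb E$ for the average over all pairs $(i,J)$, and $\hat{\mathbb E}$ for the average over pairs with $J\subseteq\Omega_i$.

**Proposition 1.** *For every $V\in\mathcal G$,*
$$f(V)=\hat{\mathbb E}\,\varphi(V)^2,\qquad \bar f(V):=\mathbb E\,\varphi(V)^2=\operatorname{tr}\big((I-VV^\top)\Sigma\big).$$

*Proof.* The Gram determinant of a matrix $[Y,a]$ equals $\det(Y^\top Y)\min_u\|a-Yu\|^2$. By Cauchy–Binet, it also equals the sum of the squared maximal minors. Apply this to $[V,a_i]_{\Omega_i}$ and to $[V,a_i]$. ∎

Thus $f$ is smooth, vanishes at $T$, and is an unbiased estimate of the fully observed loss.

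## 3. Convergence Rates and Guarantees

**Definition 1.** A $C^2$ function $h$ on $\mathcal G$ is *$\zeta$-benign* if $T$ minimizes it and every $V\in\mathcal G$ satisfies
$$\|\nabla h(V)\|\ge\zeta\,\delta(V)\qquad\text{or}\qquad\lambda_{\min}(\nabla^2h(V))\le-\zeta.\tag{1}$$

Such a function has $T$ as its only local minimum. In the terminology of Bertsimas and Li, it is $(\epsilon,\zeta,\epsilon/\zeta)$-strict saddle for every $\epsilon>0$.

**Assumption 1.** We know $\sigma,\mu,\rho>0$ such that $\lambda_k(\Sigma)\ge\sigma^2$, $\max_j\tau_j(T)\le\mu k/m$ and $\max_i\|a_i\|^2\le\rho\sigma^2$.

Every matrix of rank $k$ satisfies these bounds for some parameters. If its column space is $\mu$-incoherent and its condition number is $\kappa$, one can take $\rho=\mu k\kappa^2$.

Let $\beta=(m/p)\max_j\|B_j\|^2$, and note that $\mu,\beta,\rho\ge1$. Define
$$q=\big\lceil(k+1)(2+\log(\mu\beta))+\log\rho\big\rceil,\qquad \bar\mu=\mu+\frac{\beta q}k,\qquad \tau_0=\frac{\bar\mu k}m,\qquad x_j(V)=\frac{\tau_j(V)}{32\tau_0}.$$
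If column $j$ is observed $n_j$ times, let $\omega_j=\frac12\big(\frac1m+\frac{n_j}{nl}\big)$. The penalized objective is
$$F=f+\sigma^2R,\qquad R(V)=16^{-q}\sum_{j=1}^m\omega_j\,(x_j(V)-1)_+^q .$$

**Theorem 1.** *Suppose that Assumption 1 holds, $l\ge k+1$, and*
$$nl\ge(C\bar\mu)^{k+1}\rho^2q^7\,\beta p\log(m/\eta).\tag{2}$$
*Then $F$ is $\sigma^2/(130q)$-benign with probability at least $1-\eta$. Without side information, (2) follows from*
$$nl\ge(C\mu)^{k+2}\rho^4\,m\log(m/\eta).$$

The proof is in Appendix A. The theorem implies that local search converges linearly from every starting point.

**Corollary 1.** *Let $\zeta=\sigma^2/(130q)$ and $L=\sigma^2m^{Cq}$. At $V$, let $e$ be a unit eigenvector of $\nabla^2F$ for its least eigenvalue, and move to the best of the three points $\exp_V(-\nabla F/L)$ and $\exp_V(\pm2\zeta e/L)$. With the probability in Theorem 1, this iteration reaches $\delta(V)\le\epsilon$ within $m^{O(q)}\log(2/\epsilon)$ steps, for every start and every $\epsilon\in(0,1)$.*

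Given $T$, least squares recovers row $i$ whenever $T_{\Omega_i}$ has rank $k$. Assumption 1 of Bertsimas and Li guarantees this for all rows.

With more rows, we need neither the penalty nor bounds on $\mu$ and $\kappa$.

**Theorem 2.** *Let $l\ge k+1$ and $\nu=\max_i a_i^\top\Sigma^+a_i$. If $n\pi_l\ge Ck^3\nu\log(m/\eta)$, then $f$ is $\lambda_k(\Sigma)/3$-benign with probability at least $1-\eta$.*

### 3.1 Dependence on the Rank

The exponential factor in (2) can be avoided when the weights at $T$ have moderate moments. In this subsection $B=I_m$ and $l=k+1$, and we rescale so that $\sigma=1$. Let
$$w_J(V)=\frac1m\binom m{k+1}\det\Big(V_J^\top V_J+\frac{I}{km}\Big).$$
Take any $M\ge\max\{1,\mathbb E\,w_J(T)^6\}$, and put $Q=2k\mu\rho M$, $\delta_0=Q^{-C_1}$ and $K=Q^{C_2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,\delta_0^2/4]$ and $\Psi'=1$ on $[\delta_0^2/2,\infty)$. Define
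$$\hat\Sigma_{jj'}=\frac1n\sum_i\frac{A_{ij}A_{ij'}\mathbf 1\{j,j'\in\Omega_i\}}{\mathbb P(j,j'\in\Omega_i)},\qquad g(V)=\operatorname{tr}\big((I-VV^\top)\hat\Sigma\big),$$
$$f_K=\hat{\mathbb E}\big[\varphi^2\chi(w_J/K)^2\big],\qquad G=f_K+K^2R+K^3\Psi(g).$$
The first term discards large weights. The last term builds a spectral estimate of $T$ into the objective.

**Theorem 3.** *There are absolute constants $C_1,C_2,C_3$ such that, under Assumption 1, $G$ is $1/(130q)$-benign with probability at least $1-\eta$ whenever $n\ge Q^{C_3}m\log(m/\eta)$. If $T$ is uniformly distributed, then with probability at least $0.99$ one can take $\mu=C\log m$ and $M=Ck^{30}$.*

The proof is in Appendix B.

## 4. Necessity of the Weights and of the Sampling Conditions

We first show that Theorem 3 of Bertsimas and Li does not hold for any absolute constant $C$.

**Proposition 2.** *For every $l\ge2$ there are $m$ and $t\in\mathbb R^m$ with the following property. For $A=\mathbf 1t^\top$, with probability tending to one as $n\to\infty$, the function $c$ has a local minimizer with positive value. We can take $\mu=2$. Both $A$ and a neighborhood of the minimizer satisfy Assumptions 1–2 of Bertsimas and Li, with a parameter $\alpha$ independent of $n$.*

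*Proof.* Index the columns by $0,\dots,2b$. Let $t=(1,t')$, where $t'$ has $b$ entries equal to $1$ and $b$ entries equal to $\epsilon\in(0,1)$. Consider the lines spanned by
$$s=(-y,\;t'+e),\qquad 0\le y\le1,\quad e\perp t',\quad\|e\|\le\epsilon/2.$$
They form a compact set $\mathcal K$ in a chart of $\mathcal G$. The required assumptions hold on $\mathcal K$ with $\alpha=\epsilon/(4\sqrt m)$. A row observed on $\Omega$ has residual
$$r_\Omega=\frac{1}{\|s_\Omega\|^2}\sum_{\{j,j'\}\subseteq\Omega}(s_jt_{j'}-s_{j'}t_j)^2.$$
As $n\to\infty$, the function $m^2c$ converges almost surely, uniformly on $\mathcal K$, to
$$l\,\mathbb E_\Omega[r_\Omega\mid0\in\Omega]+(m-l)\,\mathbb E_\Omega[r_\Omega\mid0\notin\Omega].\tag{3}$$

The second term vanishes at $e=0$. For $b\ge l$ it is at least $\|e\|^2/16$, because $\|s_\Omega\|^2\le4l$ and
$$\sum_{j<j'}(e_jt'_{j'}-e_{j'}t'_j)^2=\|e\|^2\|t'\|^2\ge b\|e\|^2.$$
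In the first term, $r_\Omega$ is Lipschitz in $e_\Omega$ with a constant depending only on $l$ and $\epsilon$, and the mean of $\|e_\Omega\|^2$ is $O(l/b)$. As $b\to\infty$, that term therefore converges uniformly to $l\Phi(y)$, where
$$\Phi(y)=(1+y)^2\,\mathbb E_Z\frac Z{y^2+Z}$$
and $Z$ is a sum of $l-1$ independent variables uniform on $\{\epsilon^2,1\}$.

We have $\Phi(0)=1$ and $\lim_{\epsilon\to0}\Phi(1)\ge2(1-2^{1-l})\ge1$. On the other hand, $\lim_{y\downarrow0}\lim_{\epsilon\to0}\Phi(y)=1-2^{1-l}$. Choose $y_0$ and then $\epsilon$ so that $\Phi(y_0)<\min\{\Phi(0),\Phi(1)\}$.

For large $b$, the function (3) is positive on $\mathcal K$, and its value at $(y_0,0)$ is below its minimum on $\partial\mathcal K$. The same holds for $c$ when $n$ is large. Hence the minimum of $c$ on $\mathcal K$ is positive and is attained in the interior. ∎

We next show that the sampling conditions in Theorem 1 are needed by every method.

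**Proposition 3.** *Let $B=I_m$.*

*(i) If $l\le k$, then for every $n\ge k$ there is a distribution on matrices of rank $k$ under which every estimator recovers $T$ with probability zero.*

*(ii) Fix integers $k\ge1$, $l\ge k+1$ and $\mu\ge2$. Let $\vartheta$ be the probability that $l-1$ independent uniform draws from $[\mu k]$ cover $[k]$. Let $m\to\infty$ through multiples of $\mu k$, with $n=\lfloor m\log m/(4l\vartheta)\rfloor$. There are random matrices that satisfy Assumption 1 with this $\mu$ and $\rho=8k$ with probability $1-o(1)$, and for which every estimator recovers $T$ with probability $o(1)$.*

*Proof.* Let $A=UY^\top$, where $U\in\mathbb R^{n\times k}$ has independent entries uniform on $[-1,1]$.

(i) Let $Y$ be Gaussian. Given $Y$ and the sets $\Omega_i$, the observations have a density. By Bayes' formula, so does the posterior of $Y$. Each subspace therefore has posterior probability zero.

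(ii) Give $Y$ a block of $b=m/(\mu k)$ rows equal to $e_r^\top$ for each $r\le k$. Add $\lfloor\sqrt m\rfloor$ special rows, independent and uniform in the ball of radius $1/m$, and let the other rows be zero. Then $bI\preceq Y^\top Y\preceq(b+1)I$ and $U^\top U/n\to I/3$. This gives Assumption 1 with $\sigma^2=b/4$.

Call $\Omega_i$ a *witness* for a special index $j$ if it contains $j$ and either meets all $k$ blocks or contains another special index. This has probability $(\vartheta+o(1))l/m$, so $j$ has no witness with probability $m^{-1/4+o(1)}$. A set is a witness for two given indices with probability $O(m^{-2})$. Hence the probability that both indices lack witnesses is $1+o(1)$ times the product of the two probabilities. By Chebyshev's inequality, some special $j$ has no witness with probability $1-o(1)$.

Fix such a $j$ and reveal all other rows of $Y$. In a row of $A$ that observes $j$, the other observations are zeros or coordinates of $U_i$, and at least one coordinate is missing. So $A_{ij}$ has a conditional density, and the posterior of $Y_j$ has a density. Distinct values of $Y_j$ give distinct row spaces, which proves the claim. ∎

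For $l=k+1$ we have $1/\vartheta=(\mu k)^k/k!$. Thus order $(e\mu)^kk^{-1/2}m\log m$ entries are necessary, while $(C\mu)^{k+2}m\log m$ suffice on the same class by Theorem 1.

## 5. Conclusion

Weighting the residuals by volume gives a strict saddle objective without spurious local minima at the smallest possible number of entries per row. For bounded parameters, the number of rows required is of optimal order. For large $k$ and $l\gtrsim\mu k\log n$, the guarantees cited in Section 1 have better dependence on the rank. We do not know whether Theorem 3 holds without its spectral term.

## Appendix A. Proof of Theorems 1 and 2

The proof has three parts. We first show that $f$ is close to $\bar f$, up to an error from the large rows of $V$. We then build a second-order operator $\mathcal L$ that is negative on $\bar f$ and acts on $f$ through function values alone. Finally, we show that $\mathcal LR$ absorbs the error from the large rows.

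Rescale so that $\sigma=1$. The definitions give
$$q\ge2k+2\ge4,\qquad \tau_0=\frac{\mu k+\beta q}m,\qquad\rho\bar\mu^{k+1}\le\rho(\mu\beta)^{k+1}(1+q/k)^{k+1}\le e^{3q}.\tag{A1}$$

We use the matrix Bernstein inequality (Tropp, 2012). If $Z_i$ are independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le b$ and $\|\sum_i \mathrm EZ_i^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_i Z_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
If $Z_i=M_i-\mathrm EM_i$ with $0\preceq M_i\preceq bI$, one can take $v=b\|\sum_i\mathrm EM_i\|$.

### A.1 Approximation of the objective

Let $|Y|_J=\sqrt m\max_{j\in J}\|Y_j\|$. The next lemma is proved in Appendix C.

**Lemma 1.** *Let $W\ge2k\rho$ and $0<\epsilon<1$. Let $\psi_{i,J}$ be $C^2$ functions on $\mathbb R^{m\times k}$ with $|\psi|\le|\varphi|$, whose squares are invariant under orthogonal changes of basis. Suppose that everywhere*
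$$|D^d\psi_{i,J}[Y^1,\dots,Y^d]|\le\sqrt W\prod_{t\le d}|Y^t|_J,\qquad d=0,1,2.\tag{A2}$$
*If $nl\ge Ck^2\rho W\epsilon^{-2}\log^3(W/\epsilon)\,\beta p\log(m/\eta)$, then with probability at least $1-\eta$, for all $V\in\mathcal G$ and $y\in\mathcal B$,*
$$|(\hat{\mathbb E}-\mathbb E)\psi(V)^2|\le\epsilon\,\delta(V)^2,\qquad\hat{\mathbb E}\|y_J\|^2\le\frac{3(k+1)}m\|y\|^2.\tag{A3}$$

We measure the large rows of $V$ by
$$H(V)=\sum_j\omega_j\Big(\frac{x_j}{512}\Big)^q\mathbf 1\{x_j>512\},\qquad P(V)=\sum_j\omega_j\Big(\frac{x_j}{32}\Big)^q\mathbf 1\{x_j\ge2\}.$$
Note that $H\le P\le R$. Also, for any numbers $b_j$,
$$(\hat{\mathbb E}+\mathbb E)\sum_{j\in J}b_j=2(k+1)\sum_j\omega_jb_j.\tag{A4}$$

**Lemma 2.** *Under (2), with probability at least $1-\eta$, the second bound in (A3) holds and*
$$|f-\bar f|\le\frac{\delta^2}{5000q^2}+H\quad\text{on }\mathcal G.$$

*Proof.* We have $A_{ij}^2\le\rho\tau_0$ and $\binom m{k+1}\tau_0^{k+1}\le(e\bar\mu)^{k+1}$. Let $x=\max_{j\in J}x_j$. If $x\ge1$, Hadamard's inequality for the rows of $[V,a_i/\sqrt\rho]_J$ gives $\varphi^2\le\rho(64e\bar\mu x)^{k+1}$. By (A1) and (A4), a large enough absolute constant $C_0$ satisfies
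$$(\hat{\mathbb E}+\mathbb E)\big[\varphi^2\mathbf 1\{x>C_0\}\big]\le\sum_j\omega_jC^qx_j^{q/2}\mathbf 1\{x_j>C_0\}\le H.\tag{A5}$$

Let $\psi=\varphi\prod_{j\in J}\chi(x_j/C_0)$, with $\chi$ as in Section 3.1. On its support, the rows of $V_J$ have norm at most $C\sqrt{\tau_0}$. A derivative of order $d$ of the determinant is a sum of at most $(k+1)^d$ determinants with $d$ rows replaced. Each derivative of the cutoff contributes a factor at most $Ck\tau_0^{-1/2}\max_{j\in J}\|Y_j\|$. Since $\tau_0\ge1/m$, Hadamard's inequality gives (A2) with $W=\rho(C\bar\mu)^{k+1}$.

By (A1), $\log W\le Cq$, so (2) allows us to apply Lemma 1 with $\epsilon=1/(5000q^2)$. Finally, $0\le\varphi^2-\psi^2\le\varphi^2\mathbf 1\{x>C_0\}$, and (A5) completes the proof. ∎

### A.2 The operator

Fix $V$ with $\delta=\delta(V)>0$. Let $v_r,t_r$, $r\le k$, be principal vectors of $V$ and $T$, with angles $\theta_r$, cosines $c_r$ and sines $s_r$. Then $t_r=c_rv_r+s_rz_r$ for a unit vector $z_r\in\mathcal B\cap V^\perp$. In these bases,
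$$\delta^2=\sum_rs_r^2,\qquad\delta^2\le\|V-T\|_F^2\le2\delta^2.$$

For a unit $z\in\mathcal B\cap V^\perp$, let $V_{r,z}(u)$ be obtained by replacing $v_r$ with $v_r\cos u+z\sin u$. This is a unit-speed geodesic. Let $\partial_{r,z}$ denote differentiation along it at $u=0$. We omit the subscript $z$ when $z=z_r$.

With $z$ uniform on the unit sphere of $\mathcal B\cap V^\perp$, define
$$\mathcal D=\sum_rs_rc_r\partial_r,\qquad\mathcal L_1=\mathcal D+\sum_r\frac{s_r^2}2\partial_r^2,\qquad\mathcal L_2=\mathcal D+\sum_r\frac{s_r^2}2\,\mathbb E_z\partial_{r,z}^2,$$
and let $\mathcal L=\mathcal L_1+64q\mathcal L_2$.

The operator $\mathcal D$ differentiates along a tangent vector of norm at most $\delta$. If (1) fails at $V$, then both $\mathcal L_1h$ and $\mathcal L_2h$ therefore exceed $-\frac32\zeta\delta^2$. It follows that
$$\mathcal L_1h\le-\tfrac12\delta^2\ \Rightarrow\ \text{(1) with }\zeta=\tfrac13,\qquad\mathcal Lh\le-\tfrac34\delta^2\ \Rightarrow\ \text{(1) with }\zeta=\tfrac1{130q}.\tag{A6}$$

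Call $h$ *sinusoidal* if it has the form $b_0+b_1\cos2u+b_2\sin2u$ along each of these geodesics. Since $\varphi$ is linear in each column, $f$ is sinusoidal. So is every affine function of $VV^\top$. For sinusoidal $h$,
$$\mathcal Dh=\tfrac12\sum_r\big[h(V_r(\theta_r))-h(V_r(-\theta_r))\big],\qquad\mathcal L_1h=\sum_r\big[h(V_r(\theta_r))-h(V)\big],$$
$$\mathcal L_2h=\mathcal Dh+\sum_r\big[\mathbb E_zh(V_{r,z}(\theta_r))-h(V)\big].\tag{A7}$$
The absolute values of the coefficients in the resulting formula for $\mathcal Lh$ sum to at most $2k+192qk\le97q^2$.

**Lemma 3.** *Let $\lambda_r=t_r^\top\Sigma t_r\in[1,\rho]$. Then*
$$\bar f=\sum_rs_r^2\lambda_r,\qquad\mathcal D\bar f=-2\sum_rs_r^2c_r^2\lambda_r,\qquad\mathcal L_1\bar f=-\bar f,\qquad\mathcal L_2\bar f\le0.$$

*Proof.* We have $TT^\top v_r=c_rt_r$, which gives the first identity. Along $V_r(u)$, the $r$th term becomes $\lambda_r\sin^2(\theta_r-u)$, which gives the next two. Finally,
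$$\tfrac12\partial_{r,z}^2\bar f=v_r^\top\Sigma v_r-z^\top\Sigma z\le c_r^2\lambda_r,$$
and the last claim follows. ∎

If $p<2k$, then $\tau_j\le\beta p/m\le\tau_0$ on all of $\mathcal G$. In that case $R$, $H$ and $P$ vanish identically, and the bounds on them below are trivial. In proving those bounds we may therefore assume $p\ge2k$. The moments of the uniform distribution on a sphere then give
$$\mathbb E_zz_j^2\le\frac{2\beta}m,\qquad\mathbb E_zz_j^{2q}\le\Big(\frac{4q\beta}m\Big)^q\le(4\tau_0)^q,\tag{A8}$$
where $z_j$ is the $j$th coordinate of the random vector $z$.

**Lemma 4.** *If the second bound in (A3) holds, then $\mathcal LR\le\delta^2/8-16q^2P$.*

*Proof.* Fix $j$, and write $\tau=\tau_j$ and $x=x_j$. Then
$$\mathcal D\tau=2\sum_rc_rv_{rj}(t_{rj}-c_rv_{rj})\le\tau_j(T)-\sum_rc_r^2v_{rj}^2.\tag{A9}$$
Also $\frac12\partial_{r,z}^2\tau=z_j^2-v_{rj}^2$. With (A7) and (A8), this gives
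$$\mathcal L_1\tau=\tau_j(T)-\tau,\qquad\mathcal L_2\tau\le\tau_j(T)+\frac{2\beta k}m-\tau\le\tau_0-\tau.$$

Suppose $x>1$. Then $\mathcal Lx\le-32qx$. Moreover,
$$\sum_r\frac{s_r^2}2(\partial_r\tau)^2=2\sum_rv_{rj}^2(t_{rj}-c_rv_{rj})^2\le8\tau^2,\qquad\sum_r\frac{s_r^2}2\mathbb E_z(\partial_{r,z}\tau)^2\le\frac{4\tau\tau_0}q.$$
By the chain rule,
$$\mathcal L(x-1)^q\le q(x-1)^{q-2}\big[-32qx(x-1)+8q(x^2+x)\big]=q^2(x-1)^{q-2}x(40-24x).$$
This is at most $16q^2$ for $1<x<2$, and at most $-16q^2(x/2)^q$ for $x\ge2$. Indices with $x\le1$ contribute nothing. Hence
$$\mathcal LR\le16^{1-q}q^2\sum_j\omega_j\mathbf 1\{x_j>1\}-16q^2P.$$

If $x_j>1$, then $\|V_j-T_j\|^2\ge16\tau_0\ge16/m$. By (A3) and (A4), $\sum_j\omega_j\|V_j-T_j\|^2\le4\delta^2/m$. So the first term is at most $4q^216^{-q}\delta^2\le\delta^2/8$. ∎

**Lemma 5.** *For $|u|\le\theta_r$ and every $z$, we have $\delta(V_{r,z}(u))^2\le6\delta^2$. Moreover,*
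$$H(V_r(u))\le2^{-q}P(V),\qquad\mathbb E_zH(V_{r,z}(u))\le2^{-q}P(V)+1024^{-q}\delta^2.$$

*Proof.* The basis moves by at most $2\sin(\theta_r/2)\le\sqrt2\,\delta$, which gives the first claim. Fix $j$, and let $x$ and $x'$ be the values of $x_j$ before and after the rotation. Then $x'\le2x+2y$, where $y=s_r^2z_j^2/(32\tau_0)$.

For the direction $z_r$, the identity $s_rz_r=t_r-c_rv_r$ gives $x'\le6x+1/8$. So $x'>512$ implies $x\ge2$ and $x'/512\le x/64$. This proves the second claim.

For general $z$, we have $x'\le4\max\{x,y\}$. Hence
$$(x'/512)^q\mathbf 1\{x'>512\}\le(x/64)^q\mathbf 1\{x\ge2\}+(y/128)^q.$$
By (A8), $\mathbb E_zy^q\le8^{-q}s_r^2$. Summing against the weights $\omega_j$, which add to one, proves the third claim. ∎

### A.3 Completing the proofs

*Proof of Theorem 1.* Work on the event of Lemma 2. Applying (A7) to $f-\bar f$ and using Lemma 5,
$$|\mathcal L(f-\bar f)|\le97q^2\Big(\frac{6\delta^2}{5000q^2}+1024^{-q}\delta^2+2^{-q}P\Big)\le\frac{\delta^2}8+16q^2P.$$
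Adding Lemmas 3 and 4 gives $\mathcal LF\le-\frac34\delta^2$. Since $F\ge0=F(T)$, the first claim follows from (A6).

If $B=I_m$, then $\beta=1$ and $\bar\mu\le6\mu\big(1+\frac{\log\rho}{k+1}\big)$. So $\bar\mu^{k+1}\le(6\mu)^{k+1}\rho$. Also $q^7\le C^k\mu\rho$, and the second claim follows. ∎

*Proof of Corollary 1.* By (A1), $L=m^{Cq}$ bounds $F$ and its first three derivatives along unit-speed geodesics. The geodesic distance from $V$ to $T$ is at most $\pi\delta/2$, so $F\le\min\{L,2L\delta^2\}$.

By (1) and Taylor's theorem, one of the three moves decreases $F$ by at least $\zeta^2\delta^2/(2L)$ or by at least $2\zeta^3/(3L^2)$. Each step therefore multiplies $F$ by at most $1-(\zeta/L)^3/4$. Finally, $F\ge\delta^2/2$ by Lemmas 2 and 3 and the bound $H\le R$. ∎

*Proof of Theorem 2.* Rescale so that $\lambda_k(\Sigma)=1$. For each $J$, let
$$\Sigma_J=\frac1{n\pi_l}\sum_{i:\,J\subseteq\Omega_i}a_ia_i^\top .$$
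Apply matrix Bernstein after whitening by $\Sigma$, and take a union bound over at most $m^{k+1}$ sets. With probability at least $1-\eta$, every $\Sigma_J$ lies between $(1-\frac1{4k})\Sigma$ and $(1+\frac1{4k})\Sigma$.

Since $\det[V,a]_J$ is linear in $a$, this gives $|f-\bar f|\le\bar f/(4k)$ on $\mathcal G$. As $\bar f(V_r(\theta_r))\le\bar f(V)$, Lemma 3 and (A7) yield $\mathcal L_1f\le-\bar f/2\le-\delta^2/2$. Now apply (A6). ∎

## Appendix B. Proof of Theorem 3

Here the constants in expressions $Q^C$ do not depend on $C_1,C_2,C_3$, which are chosen large in that order. We show that $f_K$ approximates $\bar f$ near $T$, and that the spectral term dominates elsewhere.

**Smoothness.** Let $\tilde V$ be $V_J$ stacked on $I/\sqrt{km}$. Let $\xi(V)$ be its vector of maximal minors, scaled so that $\|\xi\|^2=w_J$. Expanding along the last column shows that $\varphi$ is a linear functional of $\xi$, of norm $\sqrt m\|a_{i,J}\|\le Q^C$.

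Adding $Y$ to $V$ multiplies $\tilde V$ on the left by $I+\tilde Y\tilde V^+$, where $\tilde Y$ is $Y_J$ padded with zeros and $\|\tilde Y\tilde V^+\|\le2k|Y|_J$. Taking $k$th exterior powers gives
$$\|D^d\xi[Y^1,\dots,Y^d]\|\le\|\xi\|\prod_{t\le d}2k^2|Y^t|_J.\tag{B1}$$

So $\psi=\varphi\,\chi(w_J/K)$ satisfies (A2) with $W=Q^CK$. Apply Lemma 1 with $\epsilon=K^{-2}$ and failure probability $\eta/2$. By (A2) and the second bound in (A3), the first two derivatives of $f_K$ along every geodesic $V_{r,z}(u)$ are at most $Q^CK$ in absolute value.

**Bias.** Let $\delta\le\delta_0$, and use the bases of Section A.2. By (A5), the sets $J$ containing an index with $x_j>C_0$ contribute at most $H$ to $\mathbb E(\varphi^2-\psi^2)$. For the other sets, put
$$y_j=2k^2\sqrt m\,\|V_j-T_j\|\,\mathbf 1\{x_j\le C_0\}.$$
Then $y_j\le Q^C$ and $\frac1m\sum_jy_j^2\le8k^4\delta^2$.

Since $\xi$ is affine in each row, (B1) shows that on the segment from $T$ to $V$,
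$$w_J\le\bar w:=w_J(T)\prod_{j\in J}(1+y_j)^2 .$$
Integrating along the segment gives $\varphi(V)^2\le Q^C\bar w\sum_{j\in J}y_j^2$. Therefore
$$0\le\varphi^2-\psi^2\le\varphi^2w_J^2/K^2\le Q^CK^{-2}\,\bar w^3\sum_{j\in J}y_j^2.$$

A uniform set containing $j$ can be obtained from a uniform set by replacing at most one element. By (B1), such a replacement multiplies $w_J(T)$ by at most $Q^C$. Hence $\mathbb E[w_J(T)^6\mid j\in J]\le Q^C$. By Maclaurin's inequality and $(1+y_{j'})^{12}\le1+Q^Cy_{j'}$,
$$\mathbb E\Big[\prod_{j'\in J}(1+y_{j'})^{12}\,\Big|\,j\in J\Big]\le Q^C(1+Q^C\delta_0)^k,$$
and the last factor is at most $e$ when $C_1$ is large. By Cauchy–Schwarz, $\mathbb E[\bar w^3\mid j\in J]\le Q^C$. Summing over $j$ and adding (A3), we obtain
$$|f_K-\bar f|\le Q^CK^{-2}\delta^2+H\qquad\text{whenever }\delta\le\delta_0.\tag{B2}$$

**The spectral term.** Write $\hat\Sigma=\frac1n\sum_iM_i$. Each $M_i$ is supported on $\Omega_i\times\Omega_i$, with $\|M_i\|\le Q^Cm$ and $0\le\operatorname{tr}M_i\le Q^C$. It follows that $\mathrm EM_i^2\preceq Q^CmI$. Apply Bernstein's inequality to $\hat\Sigma$ and to its trace. With probability at least $1-\eta/2$, we get $|g-\bar f|\le1/K$ on $\mathcal G$. In particular, $G\ge0=G(T)$.

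**The case $\delta\ge\delta_0$.** Here $g>\delta_0^2/2$. Since $g$ is sinusoidal,
$$\mathcal L\Psi(g)=\mathcal Lg\le-\delta^2+97q^2/K\le-\delta^2/2.$$
With Lemma 4,
$$\mathcal LG\le Q^CK+K^2\delta^2/8-K^3\delta^2/2\le-\delta^2,$$
and (A6) applies.

**The case $0<\delta<\delta_0$.** Now every $c_r^2\ge1/2$, so $\mathcal D\bar f\le-\bar f$. If $\Psi'(g)>0$, then $\bar f\ge\delta_0^2/8$ and $\mathcal Dg\le-\bar f+k/K\le0$. Thus $\mathcal D\Psi(g)\le0$. By (A9), $\mathcal Dx_j\le-x_j/4$ when $x_j\ge1$, and so $\mathcal DR\le-P$.

Apply Taylor's theorem to $f_K-\bar f$ along $V_r(u)$, with step $u=s_rK^{-3/2}$. This step does not increase $\delta$, so (B2) and Lemma 5 give
$$s_r|\partial_r(f_K-\bar f)|\le2K^{3/2}\big(Q^CK^{-2}\delta^2+P\big)+Q^CK^{-1/2}s_r^2.$$
Consequently,
$$\mathcal DG\le-\delta^2+Q^CK^{-1/2}\delta^2+(2kK^{3/2}-K^2)P\le-\delta^2/2.$$
Hence $\|\nabla G\|\ge\delta/2$, and the first claim of the theorem follows.

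**Random row spaces.** Expand $w_J(T)$ as a nonnegative combination of principal minors of $T_J^\top T_J$. For uniform $T$, a minor of order $d$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{k+2-i}2,\frac{m-k-1}2\big)$ variables, $i=1,\dots,d$ (Wilks' distribution; Muirhead, 1982). It equals $1$ if $m=k+1$.

A $\mathrm{Beta}(a,b)$ variable satisfies $\mathrm EY^6\le e^{15/a}(\mathrm EY)^6$. So the $L^6$ norm of each minor is at most $(k+1)^5$ times its mean. Summing the means gives
$$\mathrm E_Tw_J(T)\le\sum_{s\ge0}\frac1{s!\,(s+1)!}\le2 .$$
By Minkowski's inequality, $\mathrm E_T\,\mathbb E\,w_J(T)^6\le64(k+1)^{30}$, and Markov's inequality gives the bound on $M$. The bound on $\mu$ follows from the Gaussian tail bound for a coordinate of a uniform unit vector and a union bound over the $mk$ entries of $T$. ∎

## Appendix C. Proof of the Technical Lemma

We prove Lemma 1 by chaining, in the manner of Rudelson and Vershynin (2008). The linear part of $\psi$ is treated separately, which makes the number of scales independent of $m$.

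**Setup.** For each row, draw $\lfloor l/(k+1)\rfloor$ independent uniform $(k+1)$-sets, and extend their union uniformly to an $l$-set $\Omega_i$. By symmetry, $\Omega_i$ is uniform, and each drawn set is conditionally uniform within $\Omega_i$. Let $\tilde{\mathbb E}$ be the average over these $N=n\lfloor l/(k+1)\rfloor$ independent samples. Its mean is $\mathbb E$, and its conditional mean given the $\Omega_i$ is $\hat{\mathbb E}$.

Fix a basis $T$. Represent each subspace by a basis $V$ with $T^\top V$ symmetric and positive semidefinite. Let $\mathcal X$ be the set of differences $X=V-T$, so that $\delta^2\le\|X\|_F^2\le2\delta^2$. Write $\psi(X)$ for $\psi(T+X)$, and note that $\psi(0)=0$. Define
$$\psi_0(X)=D\psi(0)[X],\qquad\Delta=(\tilde{\mathbb E}-\mathbb E)\psi^2,\qquad\Delta_0=(\tilde{\mathbb E}-\mathbb E)\psi_0^2.$$

Let $\epsilon'=\epsilon/34$ and $\Lambda=C\log(W/\epsilon)\log(m/\eta)$. Let $S$ be the least integer with $18(k+1)W2^{-S}\le\epsilon'$. The hypothesis gives
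$$N\ge C'\rho W(S+1)^2k\beta p\Lambda/\epsilon'^2,\tag{C1}$$
with $C'$ as large as we wish. The norm $|X|=\sqrt m\max_j\|X_j\|$ satisfies $|X|\le\sqrt{\beta p}\,\|X\|_F$ when the columns of $X$ lie in $\mathcal B$.

**Step 1: the linear part.** By Cauchy–Binet, $\mathbb E\varphi(T+uX)^2\le(1+o(1))u^2\rho\|X\|_F^2$ as $u\to0$. Hence $\mathbb E\psi_0(X)^2\le\rho\|X\|_F^2$. Each $\psi_0^2$ is a quadratic form of norm at most $W\beta p$ on the $pk$-dimensional space $\mathcal B^k$.

Apply matrix Bernstein to these forms and to the matrices $B_J^\top B_J$. With probability at least $1-e^{-\Lambda}$, for all $X\in\mathcal B^k$ and $y\in\mathcal B$,
$$|\Delta_0(X)|\le\epsilon'\|X\|_F^2,\qquad\tilde{\mathbb E}\|y_J\|^2\le\frac{2(k+1)}m\|y\|^2.\tag{C2}$$

**Step 2: chaining.** Fix $r\in\{2^{-i}\sqrt{2k}:i\ge0\}$, and let $\mathcal X_r=\{X\in\mathcal X:\|X\|_F\le r\}$. For $0\le s\le S$, take a $2^{-s}$-net $\mathcal N_s\subseteq\mathcal X_r$ in the norm $|\cdot|$. Use $\mathcal N_s=\{0\}$ when $4^sr^2\beta p\le1$, and set $\mathcal N_{-1}=\{0\}$.

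The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that a Euclidean ball of radius $r$ is covered by $\exp\big(Cr^2(\mathrm E|\Gamma|)^2/u^2\big)$ balls of $|\cdot|$-radius $u$, where $\Gamma$ is standard Gaussian. On $\mathcal B^k$ we have $(\mathrm E|\Gamma|)^2\le Ck\beta p\log m$. We can therefore arrange
$$\log|\mathcal N_s|\le C4^sr^2k\beta p\log m.$$

We use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$ (Bercu and Touati, 2008). With Markov's inequality, it shows that any function $Z$ of $(i,J)$ and any $\alpha,t>0$ satisfy
$$|(\tilde{\mathbb E}-\mathbb E)Z|\le\frac\alpha2(\tilde{\mathbb E}+\mathbb E)Z^2+\frac t{\alpha N}\tag{C3}$$
with probability at least $1-2e^{-t}$.

Link each $X\in\mathcal N_s$ to a nearest $X'\in\mathcal N_{s-1}$, and let $Z=\psi(X)^2-\psi(X')^2$. By (A2), $|\psi(X)-\psi(X')|\le2^{1-s}\sqrt W$; for $s=0$ this uses the case $d=0$. Hence
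$$Z^2\le8W4^{-s}\big(\psi(X)^2+\psi(X')^2\big).$$
Let $\gamma=\epsilon'/(8\rho(S+1))$. Apply (C3) to every link with $4^sr^2\beta p>1$, taking
$$\alpha=\frac{\gamma4^s}{8W},\qquad t=C4^sr^2k\beta p\Lambda .$$
The other links have $Z=0$. At most $C\Lambda^2$ pairs $(r,s)$ occur. So all these bounds and (C2) hold on an event $\mathcal E$ of probability at least $1-e^{-\Lambda/2}$.

Let $U$ be the maximum of $|\Delta|$ over the nets for $r$. On $\mathcal X_r$ we have $\mathbb E\psi^2\le\bar f\le\rho r^2$, so $(\tilde{\mathbb E}+\mathbb E)\psi^2\le2\rho r^2+U$ on the nets. Summing at most $S+1$ links gives, on $\mathcal E$,
$$U\le(S+1)\Big[\gamma(2\rho r^2+U)+\frac{CWr^2k\beta p\Lambda}{\gamma N}\Big].$$
By (C1), this implies $U\le\epsilon'r^2$.

**Step 3: the last link.** Let $h=\psi^2-\psi_0^2$. Then
$$Dh(X)[Y]=2(\psi-\psi_0)(X)\,D\psi(X)[Y]+2\psi_0(X)\big(D\psi(X)-D\psi(0)\big)[Y].$$
By (A2), this is at most $3W|X|_J^2|Y|_J$ in absolute value.

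For $X\in\mathcal X_r$, let $X'$ be a nearest point of $\mathcal N_S$. Using (C2),
$$(\tilde{\mathbb E}+\mathbb E)|h(X)-h(X')|\le3W2^{-S}(\tilde{\mathbb E}+\mathbb E)\big(|X|_J^2+|X'|_J^2\big)\le18(k+1)W2^{-S}r^2\le\epsilon'r^2.$$
Therefore
$$|\Delta(X)|\le|\Delta(X')|+|\Delta_0(X)|+|\Delta_0(X')|+\epsilon'r^2\le4\epsilon'r^2 .$$
For $X\ne0$, choose $r$ with $\|X\|_F\le r\le2\|X\|_F$. On $\mathcal E$, we obtain $|\Delta(X)|\le16\epsilon'\|X\|_F^2$ for all $X\in\mathcal X$.

**Step 4: return to row sampling.** The bounds $|\Delta(X)|\le Wm\|X\|_F^2$ and $\|y_J\|\le\|y\|$ always hold. By Markov's inequality, with probability at least $1-\eta$,
$$\mathbb P(\mathcal E^c\mid\Omega_1,\dots,\Omega_n)\le e^{-\Lambda/2}/\eta\le\epsilon'/(Wm).$$
In that case, taking conditional expectations gives
$$|(\hat{\mathbb E}-\mathbb E)\psi(X)^2|\le17\epsilon'\|X\|_F^2\le\epsilon\,\delta^2,\qquad\hat{\mathbb E}\|y_J\|^2\le\frac{3(k+1)}m\|y\|^2$$
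for all $X\in\mathcal X$ and $y\in\mathcal B$. This is (A3). ∎
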